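# Convex Embedding of Inference for Structured Prediction: A Near-Unanimity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors usually need an inference step to make their outputs obey known logical rules. For implication and mutual exclusion this step can be removed, because convex constraints on the scores make label-by-label thresholding consistent. We determine all finite rule languages, over finite label domains, for which inference can be embedded in a convex set with a uniform margin. They are exactly the languages preserved by a *near-unanimity* operation. Given such an operation of arity $k+1$, every satisfiable rule set has a polynomial-time computable embedding with margin $1/k$, in which each label is decided by a constant number of linear tests on its own scores. For the least such $k$, this margin is optimal. For every other language, some rule sets on $L$ labels require $\Omega(L^{1/4})$ tests for a single label. This lower bound holds for every convex set, provided each valid output is represented off the test boundaries. For binary labels, the positive cases are three explicit families, and one threshold per label suffices.

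## 1 Introduction

Prior knowledge about an output space often takes the form of rules that hold for every input. A category implies its parent, two categories exclude each other, or neighboring ordinal labels differ by at most one. The standard way to enforce such rules is joint inference over the labels at test time (Deng et al., 2014), possibly built into an output layer (Ahmed et al., 2022).

An attractive alternative is to pay for the rules during training only. Mirzazadeh et al. (2015) imposed convex constraints on the scores so that separate decisions respect implication and exclusion. Ma et al. (2020) treated these two relationships as generalized invariances and encoded them by sublinear penalties within convex representation learning. They sought a predictor that has already absorbed the logic, so that each label can be decided separately.

It has remained unclear how far this idea extends. Rules such as "$a$ and $b$ imply $c$" are just as common, and labels often take more than two values. The failure of one natural penalty says little about such rules, since a different convex set, additional latent scores, or a richer decoder might succeed.

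Our goal is to settle this question for every finite language of rules over a finite label domain. The answer depends on one algebraic property: whether several valid outputs can always be combined, label by label, into a valid output that overrules any lone dissenter. Such a combination is called a near-unanimity operation.

Our first contribution is a construction (Section 3). From a near-unanimity operation of arity $k+1$, we obtain lookup tables that decode *every* point of the local marginal polytope into a valid output. Each table reads only the marginal of its own label, and it returns any value whose probability exceeds $1-1/k$.

Our second contribution is a converse (Section 4). For the least possible $k$, no convex set and no decoders achieve a better margin on all rule sets. Without a near-unanimity operation, the worst-case margin tends to zero. Accepting a tiny margin does not restore simple decoders: if valid outputs are represented off the test boundaries, some rule sets need polynomially many linear tests for one label.

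Finally, we apply the dichotomy to multilabel prediction, where it also gives guarantees for soft penalties (Section 5), and to the averaging of structured outputs (Section 6). The proofs combine geometric and probabilistic arguments with published theorems of universal algebra, which are stated where they are used.

## 2 Preliminaries

We write $\Delta(A)$ for the set of probability distributions on a finite set $A$. For a vector $\mu$, we put $\mu(A)=\sum_{a\in A}\mu(a)$.

### 2.1 Existing works on embedding logical relationships

Let $f_1,f_2$ be the scores of two binary labels. Ma et al. (2020) use the penalty $[f_1-f_2]_+$ for implication and $[f_1+f_2]_+$ for exclusion. These penalties vanish on a convex set, on which thresholding at zero obeys the rules. Geometric label embeddings address the same two relationships (Xiong, 2024).

Lawrence (1983) showed that the orthants met by a convex set form a lopsided family. This constrains embeddings that use a single threshold per label. Consistent thresholding of binary marginals is also well understood in judgment aggregation, under the name of quota rules (Dietrich and List, 2007; Nehring and Puppe, 2007).

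In constraint satisfaction, Kun et al. (2012) relate the rounding of the basic linear relaxation to symmetric polymorphisms of all arities. That condition involves no margin and is incomparable with ours: Horn clauses satisfy it, whereas Boolean disequality does not. Brady has studied rounding rules for bounded-width languages based on comparing probabilities of subsets. Near-unanimity is known to be necessary for constant-factor approximation, under a complexity assumption (Dalmau et al., 2018), and it governs sublinear testing of assignments with one-sided error (Chen et al., 2019). To our knowledge, no earlier classification allows the convex set and the decoders to depend arbitrarily on the rule set.

### 2.2 Rule sets and convex embeddings

Fix a finite domain $D$ with $|D|\ge2$. A *language* $\Gamma$ is a finite set of relations on $D$. A *rule set* over $\Gamma$ on $L$ labels is a finite list of rules $e=(R;i_1,\dots,i_r)$ with $R\in\Gamma$. An output $y\in D^L$ is *valid* if $(y_{i_1},\dots,y_{i_r})\in R$ for every rule. We assume throughout that the set $Y$ of valid outputs is nonempty, and we put $D_i=\{y_i:y\in Y\}$.

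**Definition 1 (Embedding).** An embedding of a rule set consists of a convex subset $C$ of a real vector space, decoders $\varphi_i:C\to D$, and anchors $v_y\in C$ for $y\in Y$. The map $\varphi=(\varphi_1,\dots,\varphi_L)$ must satisfy
$$\varphi(v)\in Y\quad\text{for all }v\in C,\qquad \varphi(v_y)=y\quad\text{for all }y\in Y.$$

For example, $C$ may be the zero set of a nonnegative convex penalty, or the set of scores that a linear model can produce under convex parameter constraints. Its dimension is unrestricted. Predictors that guarantee validity only on a nonconvex range are outside this definition.

Every rule set has a trivial embedding: list $Y$ along a line and round to the nearest anchor. Two quantities distinguish the useful embeddings.

**Definition 2 (Margin).** An embedding has margin $\gamma$ if, for all $p\in\Delta(Y)$, all labels $i$ and all $a\in D$,
$$p(\{y:y_i\ne a\})<\gamma\quad\Longrightarrow\quad\varphi_i\Big(\sum_y p(y)v_y\Big)=a.$$

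If binary labels are the signs of scores in $[-1,1]$, and all anchor scores have magnitude at least $\rho$, then Definition 2 holds with $\gamma=\rho/(1+\rho)$.

**Definition 3 (Tests).** An embedding uses $K$ tests per label if each $i$ has a set $\mathcal H_i$ of at most $K$ affine hyperplanes with two properties:

- No anchor lies on a hyperplane of $\mathcal H_i$.
- $\varphi_i(v)=\varphi_i(v')$ whenever $v,v'\in C$ lie strictly on the same side of every hyperplane of $\mathcal H_i$.

Thresholding needs one test, and an argmax over $P$ linear scores is determined by $\binom P2$ tests. The definition allows an arbitrary function of the test outcomes.

### 2.3 Near-unanimity and the main theorem

An operation $m:D^n\to D$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to $n$ tuples of any $R\in\Gamma$ gives a tuple of $R$. It is *idempotent* if $m(a,\dots,a)=a$ for all $a$. It is a *near-unanimity* (NU) operation if $n\ge3$ and it returns $a$ whenever at least $n-1$ of its arguments equal $a$.

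For instance, the median of three values preserves all constraints $y_i-y_j\le c$ and $y_i+y_j\le c$ on an integer range. On $\{0,1\}$, these include implication and exclusion.

**Theorem 1 (Dichotomy).** *Let $\Gamma$ be a finite language on a finite domain $D$.*

*a) Suppose $\Gamma$ has an NU polymorphism, and let $k+1$ be the least arity of one. Then every satisfiable rule set over $\Gamma$ has an embedding with margin $1/k$ that uses $(k-1)2^{|D|}$ tests per label. For fixed $\Gamma$, it is computable in polynomial time. Some rule set over $\Gamma$ has no embedding with a larger margin.*

*b) Suppose $\Gamma$ has no NU polymorphism. Then for every $\gamma>0$, some satisfiable rule set has no embedding with margin $\gamma$. Moreover, there is $c_\Gamma>0$ such that, for all large $L$, some satisfiable rule set on at most $L$ labels has no embedding that uses fewer than $c_\Gamma L^{1/4}$ tests per label.*

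Theorem 1 follows from Theorem 2, Proposition 1 and Theorem 3 below. It is decidable which case holds for a given $\Gamma$ (Barto, 2013).

## 3 Decoding Marginals Label by Label

The construction works even if each label has its own NU operation.

**Assumption 1.** For some $k\ge2$ there are NU operations $m_i:D_i^{k+1}\to D_i$ with the following property. For every rule $e=(R;i_1,\dots,i_r)$, the relation
$$R_e:=R\cap(D_{i_1}\times\dots\times D_{i_r})$$
is preserved when $m_{i_j}$ is applied in coordinate $j$.

An NU polymorphism of $\Gamma$ preserves $Y$, and hence each $D_i$, so its restrictions satisfy the assumption.

Our convex set is the local marginal polytope. Writing $q_j$ for the $j$th marginal of $q$, it is
$$C=\Big\{\mu\in\prod_i\Delta(D_i):\ \text{each rule }e\text{ has some }q\in\Delta(R_e)\text{ with }q_j=\mu_{i_j}\text{ for all }j\Big\}.\tag{1}$$
The anchor of $y$ is its one-hot encoding $(\delta_{y_1},\dots,\delta_{y_L})$.

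Fix $\gamma\in(0,1/k]$. The *type* $\tau(\nu)$ of a vector $\nu\in\mathbb R^{D_i}$ is the list of truth values of
$$\nu(A)<l\gamma,\qquad A\subseteq D_i,\quad l=1,\dots,k-1.\tag{2}$$
Since $0<l\gamma<1$, no anchor lies on the boundary of one of these tests.

**Theorem 2.** *Under Assumption 1, for every $\gamma\in(0,1/k]$ there are tables $T_i$ such that the decoders $\varphi_i(\mu)=T_i(\tau(\mu_i))$ make (1) an embedding with margin $\gamma$. For a fixed language with an NU polymorphism of arity $k+1$, and $\gamma=1/k$, the tables are computable in polynomial time.*

The tables are found by solving one constraint problem before training, which we call the *table problem*:

1. Create a variable $(i,\tau)$ with domain $D_i$ for each type $\tau$ that occurs in $\Delta(D_i)$.
2. For each rule $e$ and each $q\in\Delta(R_e)$, impose $R_e$ on the variables $(i_1,\tau(q_1)),\dots,(i_r,\tau(q_r))$. Only finitely many distinct constraints arise.
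3. *Pin* the variable $(i,\tau)$ to $a$ if $\tau$ asserts $\nu(D_i\setminus\{a\})<\gamma$. There is at most one such $a$, because $\gamma\le1/2$.

Step 2 expresses validity, including at ties, and step 3 expresses the margin. Without the pins, every $y\in Y$ gives a solution $(i,\tau)\mapsto y_i$. The difficulty is to satisfy all pins at once.

### 3.1 Analysis on trees

A *cover* of a constraint problem $J$ is a finite constraint problem together with a map from its variables to those of $J$. The map must send each constraint to a constraint of $J$ with the same relation. Variables inherit the domains and pins of their images.

A cover is a *forest* if each constraint has distinct variables and the variable–constraint incidence graph is acyclic. It is *feasible* if it has a solution that respects its pins.

**Lemma 1.** *Under Assumption 1, every forest cover of the table problem is feasible.*

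Near-unanimity reduces any obstruction to at most $k$ pins. Each pin excludes probability less than $\gamma$, so a union bound should leave some value available. However, adjacent constraints may use different distributions of the same type. The thresholds in (2) retain the information needed to carry the union bound across such changes.

### 3.2 Analysis in the presence of cycles

Feasibility on trees does not normally imply feasibility. Here it does, because the unpinned problem has many solutions.

**Lemma 2.** *Let $J$ be a finite constraint problem whose constraints are preserved by NU operations of a common arity, one on the domain of each variable. Suppose that, when pins are ignored, every value of every variable extends to a solution. If all forest covers of $J$ are feasible, then so is $J$.*

We derive Lemma 2 from an absorption theorem of Barto, Kozik and Willard (2012). This passage from trees to cycles is close to arguments of Kozik (2021). Both lemmas and Theorem 2 are proved in Appendix A.

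## 4 Limits of Convex Embedding

We now allow arbitrary convex sets and anchors. The proofs for this section are in Appendix B.

### 4.1 Analysis of the margin

**Proposition 1.** *Let $n\ge3$. If $\Gamma$ has no NU polymorphism of arity $n$, then some satisfiable rule set over $\Gamma$ has no embedding with margin greater than $1/n$.*

A margin greater than $1/2$ is impossible as soon as some label has two possible values: average two anchors that differ at that label. Together with Proposition 1, this gives all upper bounds on the margin in Theorem 1.

### 4.2 Analysis under vanishing margin

Proposition 1 leaves open the possibility of simple decoders whose margin shrinks with $L$. The next theorem excludes it.

**Theorem 3.** *If $\Gamma$ has no NU polymorphism, there is $c_\Gamma>0$ with the following property. For all large $L$, there is a satisfiable rule set on at most $L$ labels for which every embedding using $K$ tests per label, in the sense of Definition 3, has $K\ge c_\Gamma L^{1/4}$.*

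A generic segment in $C$ crosses one hyperplane at a time. Labels that must change simultaneously therefore have to share a test. We show that a language without near-unanimity can express either linear equations or an equality that is switched on by other labels. Each of these forces too many shared tests.

**Remark 1.** The requirement that anchors avoid the test boundaries cannot be dropped. For rules $a\wedge b\to c$, one can decode (1) by declaring a label true exactly when its marginal equals $1$. The output is always valid, but an arbitrarily small perturbation can turn a true label false.

## 5 Application 1: Structured Multilabel Prediction

For binary labels the classification is explicit.

**Corollary 1.** *Let $D=\{0,1\}$. Suppose every relation of $\Gamma$ is a conjunction of clauses from the same one of these families, for some $k\ge2$:*

1. *clauses with at most two literals;*
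2. *implications $a\to b$, unit clauses, and positive clauses of length at most $k$;*
3. *implications $a\to b$, unit clauses, and negative clauses of length at most $k$.*

*Then one threshold per label suffices, with margin $1/2$ in the first case and $1/k$ in the other two. Every other finite binary language falls under Theorem 1b.*

The thresholds in the positive cases are classical quota rules. The new content is that no other binary language can be handled by changing the convex set or by using a bounded number of tests.

Implication and exclusion can thus be supplemented by two-label disjunctions, or by multiway exclusions. Adding $a\vee b\vee c$ to them crosses the boundary. So does either of $a\wedge b\to c$ and $a\to b\vee c$ on its own. These statements concern the worst rule sets of a language, and particular rule sets may be easier.

Under Assumption 1, Theorem 2 gives convex training with validity at *every* test point. Take a kernel $\kappa$ with positive values, such as the Gaussian kernel, and put
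$$f(x)=\sum_j\frac{\kappa(x,x_j)}{\sum_l\kappa(x,x_l)}\,w_j,\qquad w_j\in C.$$
Any convex loss and regularizer give a convex problem in the $w_j$, and $f(x)\in C$ for all $x$.

Alternatively, one may leave $f$ unconstrained in a kernel space and penalize violations. For $\mu\in\prod_i\mathbb R^{D_i}$, define the convex penalty
$$\rho_e(\mu)=\min_{q\in\Delta(R_e)}\sum_j\|\mu_{i_j}-q_j\|_1.$$
Suppose $D_1=D_2=\{0,1\}$ and $\mu_i=\big(\frac{1-f_i}2,\frac{1+f_i}2\big)$ with $f_i\in[-1,1]$. Then $\rho_e$ equals $[f_1-f_2]_+$ for implication and $[f_1+f_2]_+$ for exclusion. These are the penalties of Ma et al. (2020).

**Theorem 4.** *Under Assumption 1, draw $\gamma$ uniformly from $[\frac1{2k},\frac1k]$. Decode with a solution of the corresponding table problem, extended arbitrarily to other types. Then for all $\mu\in\prod_i\mathbb R^{D_i}$, all $y\in Y$, all rules $e$ and all labels $i$,*
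$$\Pr[\varphi(\mu)\text{ violates }e]\le2^{|D|+1}k^2\rho_e(\mu),\qquad\Pr[\varphi_i(\mu)\ne y_i]\le2k\|\mu_i-\delta_{y_i}\|_1.$$

Taking $\mu=f(x)$ and averaging over the data bounds the violation rate and the label error by convex functionals of $f$. The constants do not depend on the number of labels. The proofs for this section and the next are in Appendix C.

## 6 Application 2: Averaging Structured Outputs

Nearest-neighbor rules, kernel smoothers and ensembles all combine valid outputs with nonnegative weights. Ideally, each label would be decided from its own vote shares. The following result characterizes this possibility for an individual output space.

**Corollary 2.** *For a nonempty $Y\subseteq D^L$ and $k\ge2$, the following are equivalent.*

*a) There are NU operations $m_i:D_i^{k+1}\to D_i$ that together preserve $Y$.*

*b) There are maps $\psi_i:\Delta(D_i)\to D_i$ such that $(\psi_i(p_i))_i\in Y$ for every $p\in\Delta(Y)$ with marginals $p_i$, and $\psi_i(\nu)=a$ whenever $\nu(a)>1-1/k$.*

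This is also a possibility theorem for judgment aggregation with non-binary issues (Dokow and Holzman, 2010; Kirousis et al., 2019). The rule in (a) serves only $k+1$ voters and may treat them unequally. Its existence already implies an anonymous issue-by-issue rule for electorates of every size that respects all supermajorities above $1-1/k$.

## 7 Conclusions and Future Work

For finite languages on finite domains, near-unanimity is the exact condition under which inference can be replaced by convex constraints and separate decisions with a uniform margin. Its least arity determines the best margin. In its absence, some rule sets need polynomially many tests for one label whenever anchors avoid the test boundaries.

Several questions remain. We do not know the optimal exponent in Theorem 3, or whether the dependence on $|D|$ in Theorem 2 can be made polynomial. We also have not classified the embeddings that rely on exact ties, as in Remark 1.

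# Appendix

## A Proofs for the Construction

A *pinned solution* is a solution that respects the pins.

**Proof of Lemma 1.** Suppose some forest cover is infeasible, and pass to an infeasible component. Retain an inclusion-minimal set of its pins that cannot be satisfied together. This set is nonempty, because every $y\in Y$ gives an unpinned solution.

At most $k$ pins are retained, by the argument of Baker and Pixley (1975). Otherwise, choose $k+1$ of them, and for each one take a solution satisfying all the other retained pins. Combine these solutions with the NU operations. At each pinned variable at most one solution deviates, so the result satisfies every retained pin, a contradiction.

Root the tree at a variable carrying a retained pin. For a variable $v$, let $n_v$ be the number of retained pins in its subtree, including any at $v$. Let $E_v$ be the set of values of $v$ that do not extend to a solution of that subtree respecting these pins. If $n_v=0$, then $E_v=\emptyset$, since each value in $D_i$ occurs in some $y\in Y$. We claim that if $n_v\ge1$, then
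$$\nu(E_v)<n_v\gamma\quad\text{for every distribution }\nu\text{ of the type of }v.\tag{3}$$

We use induction from the leaves. Let $e$ be a constraint directly below $v$, and let $n_e$ be the sum of $n_w$ over its child variables $w$. The pin at the root is not counted, so $n_e\le k-1$. Let $E_{v,e}$ be the set of values of $v$ that do not extend through this branch. It is empty if $n_e=0$.

Suppose $n_e\ge1$. Let $q$ be a distribution that produced the image of $e$ in step 2. Its marginals $q_v$ and $q_w$ have the types of $v$ and $w$. Any tuple in the support of $q$ whose $v$-coordinate lies in $E_{v,e}$ has some $w$-coordinate in $E_w$, because the child subtrees are disjoint. By induction,
$$q_v(E_{v,e})\le\sum_wq_w(E_w)<n_e\gamma.$$
This inequality is one of the tests (2). It therefore holds for *every* distribution of the type of $v$.

The set $E_v$ is the union of the sets $E_{v,e}$ and, if $v$ has a retained pin, the complement of the pinned value. That complement has mass less than $\gamma$ by step 3. Adding the bounds proves (3).

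At the root, (3) gives $\nu(E_v)<k\gamma\le1$. Some value thus lies outside $E_v$, contradicting infeasibility. ∎

Lemma 2 uses the following published theorem.

**Fact 1 (Barto, Kozik and Willard, 2012).** *Let $m$ be an idempotent operation on a finite nonempty set $B$, and let $S\subseteq S^+\subseteq B^n$ be closed under $m$. Assume that:*

- *every coordinate projection of $S$ equals $B$;*
- *$S^+$ contains all constant tuples;*
- *applying $m$ to tuples of $S^+$, at most one of which lies outside $S$, gives a tuple of $S$.*

*Then $S$ contains a constant tuple.*

**Proof of Lemma 2.** To *glue* two covers, take their disjoint union and identify a variable of the first with a variable of the second that has the same image. For a family $\mathcal F$ of covers, let $\langle\mathcal F\rangle$ be its closure under gluing and disjoint union. Call $\mathcal F$ *good* if all members of $\langle\mathcal F\rangle$ are feasible.

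Let $\mathcal F_0$ consist of the single variables and the single constraints on distinct variables. Its closure consists of forests, so it is good.

*Claim.* Let $\mathcal F\supseteq\mathcal F_0$ be good and let $P\in\langle\mathcal F\rangle$. Obtain $P'$ from $P$ by identifying two variables $x',x''$ with the same image $x$. Then $\mathcal F\cup\{P'\}$ is good.

The claim proves the lemma. Indeed, $J$ arises from a disjoint union of members of $\mathcal F_0$ by finitely many such identifications, and we can add the intermediate covers to the family one at a time.

To prove the claim, consider each member of $\langle\mathcal F\rangle$ and each copy of $x$ in it, and record the set of values that this copy takes in pinned solutions. Let $B$ be the intersection of all recorded sets. Only finitely many distinct sets occur. Glue one representative of each at the relevant copies. This gives a rooted cover $Q_0\in\langle\mathcal F\rangle$ whose root takes exactly the values in $B$. Hence $B$ is nonempty and closed under the NU operation $m$ of $x$.

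Now take $Q'\in\langle\mathcal F\cup\{P'\}\rangle$, built from $n\ge1$ occurrences of $P'$. Replace each occurrence by $P$, performing at $x'$ any gluing that took place at the merged variable. This gives $Q\in\langle\mathcal F\rangle$ with variables $x'_1,x''_1,\dots,x'_n,x''_n$, not necessarily distinct. Identifying each $x'_l$ with $x''_l$ recovers $Q'$. Glue a fresh copy of $Q_0$ at each of these $2n$ variables to obtain $Q^+\in\langle\mathcal F\rangle$.

Let $S$ be the set of tuples that these variables take in pinned solutions of $Q^+$. Let $S^+$ be the set of tuples in $B^{2n}$ that they take in arbitrary solutions. Both sets are closed under $m$. We check the hypotheses of Fact 1:

- Each projection of $S$ is contained in $B$ because of $Q_0$, and it contains $B$ by the definition of $B$. In particular, $S\subseteq S^+$.
- For $b\in B$, take an unpinned solution of $J$ with $x=b$ and pull it back to $Q^+$. This shows that $(b,\dots,b)\in S^+$.
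- Applying the NU operations to solutions, all but one of which are pinned, gives a pinned solution.

So $S$ contains a constant tuple. The corresponding pinned solution gives equal values to $x'_l$ and $x''_l$ for all $l$, and it therefore induces a pinned solution of $Q'$. ∎

**Proof of Theorem 2.** The solutions $(i,\tau)\mapsto y_i$ show that every value of every variable of the table problem extends to an unpinned solution. Lemmas 1 and 2 then give a pinned solution, whose value at $(i,\tau)$ we call $T_i(\tau)$.

For $\mu\in C$, step 2 shows that $\varphi(\mu)$ satisfies each rule. A mixture of anchors has as its $i$th block the marginal distribution of $y_i$. Step 3 therefore gives margin $\gamma$, and in particular $\varphi(v_y)=y$.

Constraint problems preserved by a fixed NU operation can be solved in polynomial time, with pins allowed (Jeavons et al., 1998). This computes the sets $D_i$. For fixed $\Gamma$ and $\gamma=1/k$, the possible tuples of types in step 2 come from a fixed finite list. The table problem thus has linear size, and it is solved by the same algorithm. ∎

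## B Proofs of the Lower Bounds

**Proof of Proposition 1.** Use one label for each $t\in D^n$. For each $r$-ary $R\in\Gamma$ and all $a^1,\dots,a^n\in R$, impose $R$ on the labels $(a^1_j,\dots,a^n_j)$, $j=1,\dots,r$. The valid outputs are exactly the $n$-ary polymorphisms, which include the $n$ projections.

Suppose an embedding has margin greater than $1/n$. Decode the average of the anchors of the projections, obtaining a polymorphism $m$. If at least $n-1$ entries of $t$ equal $a$, then at most one projection differs from $a$ at label $t$. Hence $m(t)=a$, and $m$ is an NU operation. ∎

The rest of this section proves Theorem 3.

### B.1 Walking between anchors

Consider an embedding that uses $K$ tests per label. Replace $C$ by the convex hull of the anchors, and work in its finite-dimensional affine hull. No test hyperplane contains this hull. Discard the hyperplanes that miss it, and identify those that have the same intersection with it.

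**Lemma 3.** *For $y,y'\in Y$ there are valid outputs $y=y^0,\dots,y^T=y'$ and test hyperplanes $h_1,\dots,h_T$, each separating $v_y$ from $v_{y'}$, such that $y_i^{t-1}=y_i^t$ unless $h_t\in\mathcal H_i$.*

**Proof.** Choose an interior point $v$ of $C$ on the same strict side of every test hyperplane as $v_y$. Two distinct hyperplanes either are disjoint or meet in a flat of codimension two. If a segment $[v,v']$ meets such a flat, then $v'$ lies in the hyperplane spanned by the flat and $v$.

We can therefore choose $v'\in C$, on the same strict sides as $v_{y'}$, so that $[v,v']$ avoids all these flats. This segment crosses exactly the separating hyperplanes, one at a time. Decode between consecutive crossings. ∎

### B.2 Two obstructions

Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$, and let $\mathcal V$ be the variety it generates. Call a relation *invariant* if all these operations preserve it. We use four published results.

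**Fact 2 (Geiger, 1968; Bodnarchuk et al., 1969).** *Every nonempty invariant relation is definable by an existentially quantified conjunction of relations of $\Gamma$, equalities, and conditions $x=a$ with $a\in D$.*

**Fact 3 (Hobby and McKenzie, 1988; Szendrei, 1992; Valeriote, 2009).** *If $\mathcal V$ is not congruence meet-semidistributive, there are an invariant set $B\subseteq D$, an abelian group $G$ with $|G|\ge2$, and a surjection $B\to G$, written $b\mapsto\bar b$, through which every $n$-ary operation of $\mathbf A$ induces a group homomorphism $G^n\to G$.*

**Fact 4 (Day, 1969).** *The variety $\mathcal V$ is congruence modular if $\mathbf A$ has operations $g_0,\dots,g_T$ of arity four such that:*

- *$g_0(x,y,z,w)=x$ and $g_T(x,y,z,w)=w$;*
- *$g_t(x,y,y,x)=x$ for all $t$;*
- *any two consecutive operations agree on all tuples $(x,x,w,w)$, or on all tuples $(x,y,y,w)$.*

The usual formulation alternates the two kinds of agreement, which can be arranged by repeating operations.

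**Fact 5 (Barto, 2013).** *For finite $\Gamma$, if $\mathcal V$ is congruence distributive, then $\Gamma$ has an NU polymorphism.*

A modular, meet-semidistributive lattice contains neither a pentagon nor a diamond, so it is distributive. Thus, if $\Gamma$ has no NU polymorphism, $\mathcal V$ fails meet-semidistributivity or fails modularity. The same case distinction is used by Chen et al. (2019).

In each case we will build a constraint problem $J$ with $O(n^2)$ variables and constraints, all using one fixed invariant relation. We convert it into a rule set over $\Gamma$ as follows. Expand the constraints by Fact 2. Add a *reference label* $z_a$ for each $a\in D$, and replace each condition $x=a$ by $x=z_a$. Then eliminate equalities by merging variables.

The resulting rule set has $O(n^2)$ labels. Call a valid output *normal* if $z_a=a$ for all $a$. The normal outputs restrict exactly to the solutions of $J$.

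Fix an embedding of this rule set with $K$ tests per label. Each variable of $J$ inherits the tests of its label. Let $\mathcal Z$ be the set of tests of the reference labels, so that $|\mathcal Z|\le|D|K$. If no member of $\mathcal Z$ separates the anchors of two normal outputs, then the entire walk of Lemma 3 between them is normal.

### B.3 Linear equations

Suppose $\mathcal V$ is not congruence meet-semidistributive. By Fact 3, the relation
$$S=\{(a,b,c)\in B^3:\bar a+\bar b=\bar c\}$$
is invariant.

Put $N=\lfloor8n\ln|G|\rfloor+1$ and choose subsets $A_1,\dots,A_N\subseteq\{1,\dots,n\}$ independently and uniformly. For nonzero $g\in G^n$, each sum $\sum_{i\in A_j}g_i$ is nonzero with probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than $N/4$ sums are nonzero is at most $e^{-N/8}<|G|^{-n}$. We can therefore fix subsets for which distinct elements of $G^n$ have sum vectors differing in at least $N/4$ positions.

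Let $J$ have input variables $x_1,\dots,x_n$ and output variables $o_1,\dots,o_N$. Enforce $\bar o_j=\sum_{i\in A_j}\bar x_i$ by chains of $S$-constraints, each starting from a variable $u$ with $S(u,u,u)$, so that $\bar u=0$. For each $g\in G^n$, choose a normal output with $\bar x=g$.

Call a hyperplane *popular* if it is a test of $o_j$ for at least $N/4$ indices $j$. There are at most $4K$ popular hyperplanes.

Suppose $(4+|D|)K<n$. Since $|G|^n\ge2^n$, two of the chosen outputs have anchors that are separated neither by a popular hyperplane nor by a member of $\mathcal Z$. Their walk is normal, and each step changes fewer than $N/4$ of the variables $o_j$. No step can then change the sum vector $(\bar o_j)_j$, although it differs at the endpoints. This contradiction gives
$$K\ge\frac n{4+|D|}.\tag{4}$$

### B.4 Conditional equality

Suppose $\mathcal V$ is not congruence modular. Bova et al. (2013) showed that nonmodularity yields equivalence relations controlled by another variable. We derive the version needed here directly from Fact 4.

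For a six-ary operation $d$ of $\mathbf A$, define
$$d^c(x,y)=d(x,x,y,y,y,y),\quad d^u(x,y)=d(x,y,x,x,y,y),\quad d^v(x,y)=d(x,y,x,y,x,y).$$
Regard a binary operation as a *block* of $|D|^2$ values. The set $S$ of all triples $(d^c,d^u,d^v)$ is an invariant relation of arity $3|D|^2$, because the operations of $\mathbf A$ are closed under composition.

Write $\mathbf 0$ and $\mathbf 1$ for the first and second binary projections. Taking $d$ to be each of the six projections shows that $S$ contains
$$(\mathbf0,\mathbf0,\mathbf0),\qquad(\mathbf0,\mathbf1,\mathbf1),\qquad(\mathbf1,u,v)\ \text{ for all }u,v\in\{\mathbf0,\mathbf1\}.\tag{5}$$
Form a graph on $\{(u,v):(\mathbf0,u,v)\in S\}$ by joining two pairs if they agree in $u$ or agree in $v$.

**Lemma 4.** *The pairs $(\mathbf0,\mathbf0)$ and $(\mathbf1,\mathbf1)$ lie in different components of this graph.*

**Proof.** Suppose a path joins them. Choose operations $d_0,\dots,d_T$ witnessing its vertices, with $d_0$ the first projection and $d_T$ the second. Put
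$$U_t(x,y,z,w)=d_t(x,w,y,y,z,z),\qquad V_t(x,y,z,w)=d_t(x,w,y,z,y,z).$$
Both operations take the value $d_t^c(x,y)=x$ at $(x,y,y,x)$, and they agree with each other at $(x,y,y,w)$. Moreover,
$$U_t(x,x,w,w)=d_t^u(x,w),\qquad V_t(x,x,w,w)=d_t^v(x,w).$$
So at each step of the path, either $U_t,U_{t+1}$ or $V_t,V_{t+1}$ agree on all tuples $(x,x,w,w)$. Switching between $U_t$ and $V_t$ as needed gives a sequence from $U_0=x$ to $U_T=w$ that satisfies Fact 4. This contradicts nonmodularity. ∎

Let $J$ have blocks $c_s,u_i,v_j$ for $s,i,j\in\mathbb Z_n$, and the $n^2$ constraints
$$S(c_s,u_i,v_{i+s}).$$
Fix $s$ and $w\in\{\mathbf0,\mathbf1\}^n$. Set $c_s=\mathbf0$, set all other $c$-blocks to $\mathbf1$, and set $u_i=v_{i+s}=w_i$. By (5) this solves $J$. Extend it to a normal output $y^{s,w}$.

Write $\mathcal H(b)$ for the set of tests of the variables in a block $b$. It has at most $K'=|D|^2K$ elements. Define
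$$\mathcal M_s=\bigcup_i\big(\mathcal H(u_i)\cap\mathcal H(v_{i+s})\big),\qquad\mathcal P_s=\mathcal Z\cup\mathcal H(c_s)\cup\mathcal M_s.$$

We claim that $|\mathcal P_s|\ge n$ for every $s$. Otherwise, there are $w\ne w'$ such that no member of $\mathcal P_s$ separates the anchors of $y^{s,w}$ and $y^{s,w'}$. Their walk is normal, keeps $c_s=\mathbf0$, and never changes $u_i$ and $v_{i+s}$ in the same step. At an index $i$ with $w_i\ne w'_i$, it gives a path forbidden by Lemma 4. This proves the claim.

On the other hand, $\mathcal M_s$ is small on average. Let a hyperplane $h$ be a test of $a_h$ of the $u$-blocks and $b_h$ of the $v$-blocks. A pair $(u_i,v_j)$ determines $s=j-i$, so the number of $s$ with $h\in\mathcal M_s$ is at most
$$\min(n,a_hb_h)\le\sqrt{n\,a_hb_h}\le\sqrt n\,\frac{a_h+b_h}2.$$
Since $\sum_ha_h\le nK'$ and $\sum_hb_h\le nK'$, some $s$ has $|\mathcal M_s|\le K'\sqrt n$. For that $s$,
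$$n\le|\mathcal P_s|\le2K'+K'\sqrt n\le3K'\sqrt n,$$
and hence
$$K\ge\frac{\sqrt n}{3|D|^2}.\tag{6}$$

**Proof of Theorem 3.** By Section B.2, one of the two constructions applies. It uses at most $C_\Gamma n^2$ labels, for a constant $C_\Gamma$. Take $n=\lfloor\sqrt{L/C_\Gamma}\rfloor$ and apply (4) or (6). ∎

## C Proofs for the Applications

**Proof of Corollary 1.** A finite Boolean language has an NU polymorphism exactly when it belongs to one of the three listed families (Post, 1941; see Creignou et al., 2008, for the clause descriptions). Theorem 1b therefore covers all other languages.

For $\mu\in C$, the probabilities of the literals of each clause sum to at least one. In the first family, threshold $\mu_i(1)$ at $1/2$ and break ties according to one fixed valid output. In each clause, either some literal has probability above $1/2$, or both literals are tied and the fixed output satisfies the clause.

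In the second family, output $1$ exactly when $\mu_i(1)\ge1/k$. Every positive clause has a literal that reaches this threshold. Implications are respected because they order the marginals, and unit clauses are respected because they fix them. The third family follows by exchanging $0$ and $1$. The stated margins follow from the thresholds. ∎

**Proof of Theorem 4.** Let $q$ attain $\rho_e(\mu)$. If $\mu_{i_j}$ and $q_j$ have the same type for every $j$, then rule $e$ holds by step 2 of the table problem.

Each threshold $l\gamma$ has density at most $2k$. A given test therefore distinguishes $\mu_{i_j}$ from $q_j$ with probability at most $2k\|\mu_{i_j}-q_j\|_1$. Summing over $j$ and over the at most $(k-1)2^{|D|}$ tests gives the first bound.

For the second bound, suppose $\|\mu_i-\delta_{y_i}\|_1<\gamma$. Then $\mu_i(A)<\gamma$ when $y_i\notin A$, and $\mu_i(A)>1-\gamma\ge(k-1)\gamma$ when $y_i\in A$. So $\mu_i$ has the type of $\delta_{y_i}$ and decodes to $y_i$. An error therefore requires $\|\mu_i-\delta_{y_i}\|_1\ge1/(2k)$. ∎

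**Proof of Corollary 2.** Given (a), apply Theorem 2 with $\gamma=1/k$ to the single rule $(Y;1,\dots,L)$, and set $\psi_i=T_i\circ\tau$.

Given (b), define
$$m_i(a_0,\dots,a_k)=\psi_i\Big(\frac1{k+1}\sum_{l=0}^k\delta_{a_l}\Big).$$
These operations together preserve $Y$. They are NU operations because $k/(k+1)>1-1/k$. ∎
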